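# The optimal latency of approximate equilibria in strategic contention with limited feedback and polynomial timeouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ anonymous selfish players who each send one packet through a single slotted channel and receive only acknowledgments. Earlier protocols for three or more such players discourage aggressive behavior by threatening infinite expected delay. We ask what can be achieved when a player's cost is her latency truncated at a timeout $D$.

For $D\ge n$, every protocol in which no deviation saves more than $n/10$ slots has expected cost $\Omega(\min\{D,\,n^2/\log^5 D\})$, however much memory it uses. Conversely, for large $n$ and $D\ge n^9$, we construct a protocol with expected cost $O(n^2)$ in which no deviation saves more than $D^{-1/30}$ slots in expectation at the start of the game. For polynomial timeouts in this range, the optimal cost of an approximate equilibrium is therefore quadratic up to logarithmic factors. The lower bound also covers exact equilibria.

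Age-based protocols need far more patient players. The least timeout at which such a protocol can deliver half of the packets and deter a persistent player is $\exp\big((1+o(1))(27n/4)^{1/3}\big)$.

## 1 Introduction

In a multiple access channel, a packet gets through only if nobody else transmits in the same slot. If $n$ users with one packet each are obedient, contention is easily resolved: transmitting with probability $1/n$, as in slotted ALOHA [1], gives expected latency $O(n)$. A selfish user, however, does better by transmitting more often. A protocol for selfish users must make this unprofitable.

Fiat, Mansour and Nadav [10] achieved this with *ternary* feedback, where everybody learns whether a slot was idle, successful or a collision. Their equilibrium finishes in linear time with high probability. It is sustained by a deadline, after which the remaining players switch to an exponentially slow equilibrium.

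In an *acknowledgment-based* protocol, a player learns only whether her own transmissions succeed. Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis [4] found such an equilibrium with finite expected latency for two players. For more players they gave one that finishes in linear time with high probability but has infinite expected latency. They also ruled out finite-latency equilibria among backoff protocols and among *age-based* protocols, whose transmission probabilities depend only on time.

In [5], the same authors asked how powerful a protocol has to be to deter a *persistent* player, who transmits in every slot. They showed that an age-based protocol suffices for three players. Against their protocol, a persistent player is always the first to succeed, and on average she needs only 16 of the slots in which the others randomize. These slots are spaced geometrically, which makes her expected latency infinite.

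All of these deterrents rely on players who care about extremely long delays. A real user eventually abandons her packet, and this limits the harm with which she can be threatened. We study how that limit affects latency.

### 1.1 Our Contribution

A player with latency $T$ pays $\min\{T,D\}$, where $D$ is the *timeout*. An anonymous protocol is an *$\varepsilon$-equilibrium* if no unilateral deviation lowers a player's expected cost by more than $\varepsilon$ slots. Our main result consists of two bounds that match up to logarithmic factors.

**Theorem 1.** *For all sufficiently large $n$ and all $D\ge n^9$, there is an anonymous acknowledgment-based $D^{-1/30}$-equilibrium with expected cost $O(n^2)$.*

**Theorem 2.** *There is a constant $c>0$ such that, for all $D\ge n\ge2$, every anonymous acknowledgment-based $(n/10)$-equilibrium has expected cost at least*
$$c\cdot\min\{D,\ n^2/\ln^5 D\}.$$
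*Moreover, if $n\le D=o(n^2/\ln^5 n)$, then every such $o(n)$-equilibrium delivers only $o(n)$ packets before the timeout in expectation.*

Thus, for $n^9\le D\le\exp(n^{o(1)})$ and every tolerance $D^{-1/30}\le\varepsilon\le n/10$, the best $\varepsilon$-equilibrium has expected cost $n^{2-o(1)}$. Selfishness costs a factor of about $n$.

The protocol of Theorem 1 uses the channel to charge a toll for each transmission. With small probability, three players together occupy all the early slots, and a single collision decides whether the other players are trapped until the timeout. The three then leave, so creating the threat costs them little. The lower bound comes from a deviator who imitates $O(\log^2D)$ players at once. Its main step shows that, until many packets have been delivered, the execution is almost insensitive to these extra players.

The same argument applies to discounting, and to the model of [4,5], which has no timeout.

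**Corollary 1.** *Consider anonymous acknowledgment-based protocols for $n\ge2$ players.*

*(a) If waiting is discounted by the factor $1-1/D$ per slot, with $D\ge n$, then every $(n/10)$-equilibrium has expected cost $\Omega(\min\{D,n^2/\ln^5D\})$.*

*(b) Suppose the cost is the untruncated latency $T$, and an $(n/10)$-equilibrium has expected latency $V<\infty$. Then for some $m\in[n,n+n^{2/5}]$, the same protocol run by $m$ players has $\mathbb E[T^2]\ge\exp\big(\Omega((n^2/V)^{1/5})\big)$.*

So an equilibrium with latency $n^{2-\Omega(1)}$ must be able to produce stretched-exponential delays. Finally, we find how much patience the age-based approach of [5] requires.

**Theorem 3.** *Fix $\gamma\in(0,1)$, let $n$ be sufficiently large, and let $D\ge n$.*

*(a) If $\ln D\ge(1+\gamma)(27n/4)^{1/3}$, some anonymous age-based protocol delivers all packets before the timeout with probability $1-o(1)$ and makes a persistent deviator strictly worse off.*

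*(b) If $\ln D\le(1-\gamma)(27n/4)^{1/3}$, a persistent deviator saves more than $n/10$ slots against every anonymous age-based protocol that delivers at least $n/2$ packets before the timeout in expectation.*

Theorem 1 measures the gain from a deviation before the players toss their coins. A player who draws one of the rare roles in the protocol could gain by abandoning it. We leave open whether an *exact* equilibrium can deliver most packets within a polynomial timeout.

### 1.2 Other Related Work

Christodoulou, Ligett and Pyrga [6] designed efficient approximate equilibria with transmission costs, when players learn the number of transmitters in each slot. Christodoulou, Melissourgos and Spirakis [7] extended the study of equilibria to several channels. Chionas et al. [3] considered deterministic protocols under an adversarial notion of equilibrium. Prices for slotted ALOHA appear, for example, in [13]. Our model has no payments, so prices must be produced by delays. For recent latency bounds with obedient players and only acknowledgments, see Cai et al. [2].

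Several ideas in the proofs come from elsewhere. Imitating many players is a Sybil attack [9]. A group of players who cover every slot twice is a stopping set in the sense of iterative decoding [8]. Exposing most players and querying the rest only when needed is inspired by random restrictions [11], and by the bound of O'Donnell and Servedio [12] on the influence of monotone decision trees. Our proofs use no results from these papers.

## 2 Model

**Game structure.** Time consists of slots $1,2,\ldots$. Each of $n$ players has one packet and is *pending* until it is delivered. If exactly one pending player transmits in a slot, she succeeds and leaves. Otherwise nobody leaves. The players know $n$ and the integer $D$. We write $S_t$ for the number of successes in the first $t$ slots.

**Transmission protocols.** A pending player knows only that all her transmissions so far have failed, so she may toss all her coins in advance. Hence a pure strategy is a *schedule* $x\in\{0,1\}^{\mathbb N}$: while pending, she transmits in slot $u$ exactly when $x_u=1$. An acknowledgment-based protocol is a distribution $\mu$ on schedules. All our protocols are *anonymous*, meaning that the players draw independently from the same $\mu$. A protocol is *age-based* if the coordinates $x_u$ are independent. The *persistent* schedule consists only of ones.

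**Individual utility.** Fix a player, Alice, and let $T$ be the slot in which she succeeds. If she uses $x$ and the others use $\mu$, her expected cost is
$$C(x)=\mathbb E[\min\{T,D\}]=\sum_{t=0}^{D-1}\Pr(T>t).$$
When everybody uses $\mu$, let $V$ be her expected cost and let $N=\mathbb E[S_{D-1}]$ be the expected number of packets delivered before the timeout. By symmetry,
$$V=\sum_{t=0}^{D-1}\mathbb E[1-S_t/n]\ \ge\ D(1-N/n).\tag{1}$$
Since $S_t\le t$, we also have $V\ge\min\{D,n\}/2$.

**Equilibria.** The protocol is an *$\varepsilon$-equilibrium* if $C(x)\ge V-\varepsilon$ for every schedule $x$. Randomized deviations then satisfy the same inequality. The equilibrium notion of [4,5] requires optimality after every history, so it implies this condition with $\varepsilon=0$.

## 3 An approximate equilibrium with quadratic latency

We first give a protocol that would be an exact equilibrium if transmissions could be charged for. We then replace the charges by a small risk of a long delay. Throughout this section, $n$ is large and $D\ge n^9$.

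### 3.1 An equilibrium with tolls

Let $F=6n$. A *frame* consists of $6F$ consecutive slots, and its first $F$ slots form its *window*. A player *hops* in a frame if she transmits in exactly one slot of it, chosen independently and uniformly from the window. Put $I=\lceil\ln D\rceil+1$ and $W=6FI$, so that the first $W$ slots form $I$ frames.

Suppose that everybody hops in these frames, and let $q_i$ be the probability that Alice is pending after $i-1$ frames. Her slot is chosen by another player with probability at most $(n-1)/F$, so
$$q_1=1,\qquad q_{i+1}\le q_i/6 .$$
If $u$ is the $j$-th slot of frame $i$, define its *toll* by
$$\tau_u=\begin{cases}4Fq_i-j(q_i-q_{i+1}),& j\le F,\\ 6Fq_i,& j>F.\end{cases}$$
Every toll in frame $i$ lies between $3Fq_i$ and $6Fq_i$. For a schedule $x$ played against $n-1$ hopping opponents, let
$$\Phi(x)=\mathbb E[\min\{T,W\}]+\sum_{u\le W}\tau_ux_u .$$
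Call $x$ *standard* in a frame if it transmits exactly once in that frame, inside the window.

**Lemma 1.** *All schedules that are standard in the first $I$ frames have the same value $\Phi^*\le6F$. Every schedule satisfies $\Phi(x)\ge\Phi^*$.*

*Proof.* Write $\Phi=\sum_{i\le I}\phi_i$, where $\phi_i\ge0$ is the expected time Alice spends in frame $i$ plus her tolls for that frame.

Suppose $x$ is standard in frames $1,\ldots,i$. Permuting the slots of a window does not change who succeeds in it. Hence Alice is pending with probability $q_i$ before frame $i$ and $q_{i+1}$ after it. If she uses position $j$ in that frame, then
$$\phi_i=j(q_i-q_{i+1})+6Fq_{i+1}+4Fq_i-j(q_i-q_{i+1})=4Fq_i+6Fq_{i+1}.$$
This is independent of $j$ and at most $5Fq_i$. So for a schedule that is standard throughout, frames $i,\ldots,I$ contribute at most $6Fq_i$ in total.

Now let $i\le I$ be the first frame in which $x$ is not standard. The earlier frames contribute their standard values. If $x$ is silent in frame $i$, Alice spends expected time $6Fq_i$ there. If it transmits outside the window, or at least twice, her tolls are at least $6Fq_i$. In each case $\phi_i\ge6Fq_i$, which gives $\Phi(x)\ge\Phi^*$. ∎

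### 3.2 The protocol $\mathcal H$

Let $\sigma_u$ be the probability that none of $n-4$ hopping players chooses slot $u$. Then $\sigma_u\ge5/6$. Define
$$Z=\sum_{u\le W}\frac{\tau_u}{\sigma_u}=\Theta(n^2),\qquad \pi_u=\frac{\tau_u}{\sigma_uZ},\qquad B=\sum_{u\le W}\frac{\tau_u(1-\sigma_u)}{\sigma_u}\le Z .$$
Note that $\pi$ is a probability distribution on $\{1,\ldots,W\}$.

Each player independently becomes a *hawk of kind $k$* with probability $\rho$ for each $k\in\{1,2,3\}$, and a *dove* otherwise. The parameter $\rho$ is chosen below. A hawk of kind 2 also draws a *gap* $v$ from $\pi$. The protocol begins with four stages of $W$ slots each.

- **Stage 0.** Doves hop. Hawks of kind 1 transmit in every slot. Hawks of kind 2 transmit in every slot except their gap. Hawks of kind 3 are silent.
- **Stage $k$, for $k=1,2,3$.** Doves and hawks of kind $k$ hop. The other hawks transmit in every slot.
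- **Exit slots.** In slot $4W+k$, for $k=1,2,3$, exactly the hawks of kind $k$ transmit.
- **Jam.** In slots $4W+4,\ldots,D$, every pending player transmits.

Let $\Delta$ be the event that Alice's opponents consist of one hawk of each kind and $n-4$ doves. Then
$$\Pr(\Delta)=(n-1)(n-2)(n-3)\rho^3(1-3\rho)^{n-4},$$
which is $\Theta((n\rho)^3)$ for $\rho\le1/(6n)$. Since $Z/D=o(1)$, we can choose $\rho$ in this range with $D\Pr(\Delta)=Z$. The expected number of hawks is then
$$z=3n\rho=\Theta\big((n^2/D)^{1/3}\big).$$

### 3.3 Expected cost for a deviating player

Suppose Alice uses $x$. Let $J(x)$ be the event that $\Delta$ holds and that the gap of the kind-2 hawk belongs to the schedule of Alice or of one of the $n-4$ doves. Then
$$D\Pr(J(x))=Z\sum_{v\le W}\pi_v(1-\sigma_v+\sigma_vx_v)=B+\sum_{v\le W}\tau_vx_v .\tag{2}$$
So the risk of $J(x)$ reproduces the tolls exactly, up to the constant $B$.

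**Lemma 2.** *Every schedule satisfies $C(x)\ge\Phi^*+B-zW$.*

*Proof.* Suppose $J(x)$ occurs. Two hawks are scheduled in each of the first $4W$ slots except the gap. In the gap, the kind-1 hawk and at least one other player are scheduled. By induction, nobody succeeds in these slots. Each exit slot is then occupied by its hawk. After that, at least two pending doves transmit in every slot up to $D$. Hence Alice pays $D$.

With probability at least $1-z$, all her opponents are doves. On this event, which is disjoint from $J(x)$, the first $W$ slots are as in Section 3.1. Adding the two contributions and using (2), we get $C(x)\ge\Phi(x)-zW+B$. Now apply Lemma 1. ∎

### 3.4 Expected cost when all players use $\mathcal H$

**Lemma 3.** *We have $V\le\Phi^*+B+z(4W+3)+z^4D+2D\cdot6^{-(I-1)}$.*

*Proof.* We distinguish four cases.

(i) *There are no hawks.* This case contributes at most $\mathbb E[\min\{T,W\}]+D\cdot6^{-I}$, where the expectation refers to $n$ hopping players.

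(ii) *Alice is a dove with schedule $x$, and $J(x)$ occurs.* By (2), this contributes at most $B$ plus the expected tolls of a hopping player. Cases (i) and (ii) together contribute at most $\Phi^*+B+D\cdot6^{-I}$.

(iii) *There are at least four hawks.* This contributes at most $z^4D$.

(iv) *There are one, two or three hawks, and (ii) does not hold.* This has probability at most $z$. It remains to show that, in this case, Alice is still pending after slot $4W+3$ with probability at most $6^{-(I-1)}$.

If Alice is the only hawk of her kind, she succeeds in her exit slot at the latest. Otherwise there is a $k\in\{1,2,3\}$ such that Alice hops in stage $k$ and at most one hawk of a kind other than $k$ is pending after stage 0:

- If Alice is a hawk who shares her kind with another hawk, take that kind.
- If Alice is a dove and $\Delta$ fails, take a most frequent kind.
- If Alice is a dove and $\Delta$ holds, then $J(x)$ fails. The kind-1 hawk therefore succeeds in the gap, and we take $k=2$.

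Both case (iv) and the choice of $k$ depend only on the roles and on stage 0. In stage $k$, a hawk who does not hop leaves during the first frame, because nobody else transmits outside the window. In each of the remaining $I-1$ frames all pending players hop, and Alice fails with conditional probability at most $1/6$. ∎

*Proof of Theorem 1.* We have $W=O(n\ln D)$, $z^3D=O(n^2)$ and $D\cdot6^{-(I-1)}\le D^{-1/2}$. By Lemmas 2 and 3, a deviation saves at most
$$O\big(zW+z^4D+D^{-1/2}\big)=O\big(n^{8/3}D^{-1/3}\ln D\big)=O\big(D^{-1/27}\ln D\big).$$
This is at most $D^{-1/30}$ for large $n$. Lemma 3 also gives $V\le6F+Z+1=O(n^2)$. ∎

*Remark.* With probability $1-O(D^{-1/4})$ there are no hawks, and conditional on this the expected cost is $O(n)$. The quadratic term is the cost $B$ of traps set off by obedient players.

The construction also works without a timeout. After slot $D$, let pending players transmit with probability $1/n$. This adds at most $en\Pr(T>D)\le enV/D=O(n^3/D)$ to the expected latency, and no deviation becomes cheaper. With up to $2n$ players we then have $\mathbb E[T^2]=O(D^2)$. So polynomial second moments are possible at quadratic latency, in contrast with Corollary 1(b).

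## 4 A lower bound for all acknowledgment-based protocols

Fix a protocol $\mu$ and an integer horizon $M\ge n$. We restrict schedules to their first $M$ coordinates. Put
$$\lambda=\ln M,\qquad K=\lceil2\cdot10^5\lambda^2\rceil,\qquad m=n+K,\qquad \eta=C_0\lambda^5/n,$$
where $C_0$ is a sufficiently large absolute constant. We assume $\eta\le1$, which forces $n$ and $\lambda$ to be large. Subscripts $n$ and $m$ on probabilities and expectations indicate how many players run $\mu$.

### 4.1 Expected latency for a player who imitates several players

Alice draws $K+1$ independent schedules from $\mu$ and transmits whenever at least one of them does. Let $T'$ be her latency.

Compare this execution with the $m$-player execution in which her schedules belong to $K+1$ separate *virtual* players. Until Alice succeeds, each slot in which a virtual player transmits also contains a transmission by a pending opponent. So, by induction, the two executions agree on the opponents until then, and no virtual player succeeds earlier. Hence $T'$ is at most the latency of each virtual player. Given $S_t$, the successful players form a uniformly random set, and therefore
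$$\Pr(T'>t)\le\mathbb E_m\big[(1-S_t/m)^{K+1}\big]\le\mathbb E_m\big[e^{-KS_t/m}\big].\tag{3}$$

A protocol designed for exactly $n$ players may behave very differently with $m$ players. The next proposition shows that Alice leaves before the difference matters.

**Proposition 1.** *For every $t\le M$,*
$$\Pr(T'>t)\le(1+\eta)\,\mathbb E_n\big[(1-S_t/n)\mathbf 1\{S_t\le n/\lambda\}\big]+4M^{-3}.$$

### 4.2 Comparing $n$ and $n+K$ players

Set
$$\beta=\frac{60\lambda}{n},\qquad H=\Big\lfloor\frac{n}{240\lambda}\Big\rfloor,\qquad L=H-K,\qquad\theta=\frac{H}{128m}.$$
Since $n\ge C_0\lambda^5$, we have
$$K\le n^{2/5},\quad H\ge\frac n{250\lambda},\quad H\beta\le\frac14,\quad K\le\theta H,\quad\frac{100\lambda}{\theta}\le H,\quad \theta H=\Omega\Big(\frac n{\lambda^2}\Big).\tag{4}$$

In both executions, call the first $n-L$ players *open* and the others *hidden*. Initially there are $L$ hidden players in the $n$-player execution and $H$ in the $m$-player execution. We reveal the schedules of the open players at once, and uncover hidden players only when needed. A player is *visible* if she is open or has been uncovered.

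Let $A_u=\{x:x_u=1\}$ and $U_0=\emptyset$. Slot $u$ is processed as follows.

- If at least two pending visible players transmit, the slot is a collision. Put $U_u=U_{u-1}$.
- Otherwise the slot is *inspected*. Put $U_u=U_{u-1}\cup A_u$, and uncover all hidden players whose schedules lie in $A_u$, revealing their whole schedules.

Every success occurs in an inspected slot, so players who remain hidden are pending. The *record* up to time $t$ lists the schedules of the open players and the multiset of schedules uncovered in each slot up to $t$. It determines $S_t$ and the sets $U_u$ for $u\le t+1$. Let $R_t$ be the number of players uncovered so far, and put
$$w_t=\mu(U_t),\qquad a_u=w_u-w_{u-1}.$$

A given record occurs exactly when the open players have the listed schedules and the initially hidden schedules lying in $U_t$ form the listed multiset. This has two consequences. First, given the record, the schedules that remain hidden are independent, with law $\mu$ conditioned on avoiding $U_t$. Second, with $h$ initially hidden players, the record has probability
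$$\kappa\cdot h(h-1)\cdots(h-R_t+1)\,(1-w_t)^{h-R_t},$$
where $\kappa$ does not depend on $h$. So, if $R_t<L$ and $w_t<1$, the likelihood ratio of the record is
$$\mathcal L=\frac{\Pr_m(\text{record})}{\Pr_n(\text{record})}=(1-w_t)^K\prod_{i=1}^K\frac{L+i}{L-R_t+i}\le\Big(\frac{1-w_t}{1-R_t/L}\Big)^K.\tag{5}$$

We control this ratio with three lemmas about the $m$-player execution. The first says that no inspection reveals much.

**Lemma 4.** *With probability at least $1-M^{-3}$, we have $a_u\le\beta$ for all $u\le M$.*

*Proof.* Fix $u$ and let $q=\Pr_m(a_u>\beta)$. Put $r=\lceil4\lambda\rceil$ and $n_0=n-L\ge n/2$. Consider an enlarged execution with $n_0+r$ open and $H$ hidden players.

For a set $Q$ of $r$ open players, let $E_Q$ be the following event. In the execution with $Q$ deleted we have $a_u>\beta$, and all schedules of $Q$ lie in the set $A_u\setminus U_{u-1}$ of that execution. By independence, $\Pr(E_Q)\ge q\beta^r$.

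On $E_Q$, the players of $Q$ are silent in all earlier inspected slots. All other earlier slots are already collisions. Restoring $Q$ therefore changes no outcome before slot $u$. Since slot $u$ is inspected when $Q$ is deleted, the set of pending open players who transmit at $u$ in the enlarged execution consists of $Q$ and at most one other player. This set does not depend on $Q$, so at most $r+1$ of the events $E_Q$ can hold together. Thus
$$\binom{n_0+r}{r}q\beta^r\le r+1 .$$
The binomial coefficient is at least $(n_0/r)^r$, and $n_0\beta\ge30\lambda\ge6r$. Hence $q\le(r+1)6^{-r}\le M^{-4}$. A union bound over $u$ completes the proof. ∎

**Lemma 5.** *With probability at least $1-M^{-3}$, we have $R_u\le(1+\theta)Hw_u+5\lambda/\theta$ for all $u\le M$.*

The proof is a Chernoff bound and is given in Appendix A.

Call slot $u$ *regular* if $a_u\le\beta$, $w_{u-1}\le1/2$ and $R_{u-1}\le H/2$. Both $a_u$ and the regularity of $u$ are determined by the record before slot $u$. The third lemma says that inspections are accompanied by successes.

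**Lemma 6.** *For each $t\le M$, with probability at least $1-M^{-3}$,*
$$H\sum_{u\le t,\ u\text{ regular}}a_u\le8S_t+24\lambda .$$

*Proof.* Condition on the record before an inspected regular slot $u$. There are $h\in[H/2,H]$ hidden players. Each transmits independently with probability $b=a_u/(1-w_{u-1})\in[a_u,2a_u]$, and $hb\le1/2$ by (4).

If one pending visible player transmits, the success probability is $(1-b)^h\ge1/2$. If none does, it is $hb(1-b)^{h-1}\ge Ha_u/4$. So it is at least $Ha_u/4$ in both cases. The same bound is trivial for a slot that is not inspected, where $a_u=0$. In every regular slot, therefore,
$$\mathbb E\big[e^{-(S_u-S_{u-1})}\mid\text{record before }u\big]\le1-(1-e^{-1})Ha_u/4\le e^{-Ha_u/8}.$$
It follows that $\exp\big(\frac H8\sum_{u\le t,\ u\text{ regular}}a_u-S_t\big)$ has expectation at most 1. Apply Markov's inequality. ∎

*Proof of Proposition 1.* Let $\mathcal G$ be the event, determined by the record up to $t$, that
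$$S_t\le H/100,\qquad Hw_t\le8S_t+24\lambda,\qquad R_t\le(1+\theta)Hw_t+5\lambda/\theta .$$
By (4), these inequalities imply $w_t\le1/10$ and $R_t\le H/4$.

Suppose that $S_t\le H/100$ and that the conclusions of Lemmas 4–6 hold. We claim that every slot $u\le t$ is regular. Indeed, if all earlier slots are regular, Lemma 6 gives $w_{u-1}\le1/10$. Lemma 5 then gives $R_{u-1}\le H/4$, and Lemma 4 gives $a_u\le\beta$. The claim follows by induction, and so $\mathcal G$ holds.

If $S_t>H/100$, then $e^{-KS_t/m}\le M^{-3}$ by the choice of $K$. Hence (3) gives
$$\Pr(T'>t)\le\mathbb E_m\big[e^{-KS_t/m}\mathbf 1_{\mathcal G}\big]+4M^{-3}=\mathbb E_n\big[\mathcal L\,e^{-KS_t/m}\mathbf 1_{\mathcal G}\big]+4M^{-3}.$$
On $\mathcal G$ we have $L-R_t\ge H/4$ and
$$R_t-Lw_t\le(\theta H+K)w_t+5\lambda/\theta\le2\theta Hw_t+5\lambda/\theta\le16\theta S_t+6\lambda/\theta .$$
The base of the last power in (5) equals $1+(R_t-Lw_t)/(L-R_t)$. Therefore
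$$\ln\mathcal L\le\frac{4K}{H}\Big(16\theta S_t+\frac{6\lambda}\theta\Big)=\frac{KS_t}{2m}+\frac{24K\lambda}{\theta H}\le\frac{KS_t}{2m}+\frac\eta2,$$
where the last step uses (4) and the choice of $C_0$. Consequently, on $\mathcal G$,
$$\mathcal L\,e^{-KS_t/m}\le(1+\eta)e^{-2S_t/n}\le(1+\eta)(1-S_t/n).$$
Since $\mathcal G$ implies $S_t\le n/\lambda$, the proposition follows. ∎

### 4.3 Proof of Theorem 2

For a timeout $d\le M$, write $V_d$ and $N_d$ for the quantities $V$ and $N$, and put
$$\Gamma=\sum_{t<d}\mathbb E_n\big[(1-S_t/n)\mathbf 1\{S_t>n/\lambda\}\big].$$
Summing Proposition 1 over $t<d$ gives $\mathbb E[\min\{T',d\}]\le(1+\eta)(V_d-\Gamma)+1$.

The process $S_t$ visits every integer between $0$ and $S_{d-1}$. For $s_0=\lfloor n/\lambda\rfloor$ and $s_0\le S\le n$, we have
$$\sum_{s=s_0+1}^{S}\Big(1-\frac sn\Big)=(S-s_0)\Big(1-\frac{S+s_0+1}{2n}\Big)\ge\frac{S-s_0}3 .$$
Thus $\Gamma\ge(N_d-n/\lambda)/3$, and
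$$\mathbb E[\min\{T',d\}]\le(1+\eta)V_d-\frac{N_d-n/\lambda}{3}+1 .\tag{6}$$

Take $M=d=D$. If $\eta>1$, the first claim of the theorem follows from $V\ge n/2$. Otherwise, (6) shows that every $\varepsilon$-equilibrium satisfies
$$N\le n/\lambda+3(\varepsilon+\eta V+1).\tag{7}$$
Let $\varepsilon\le n/10$. If $N\le n/2$, then $V\ge D/2$ by (1). If $N>n/2$, then (7) gives $\eta V\ge n/20$, that is, $V\ge n^2/(20C_0\lambda^5)$.

Finally, if $D=o(n^2/\ln^5n)$, then $\eta=o(1)$ and $\eta V\le\eta D=o(n)$. So (7) gives $N=o(n)$ whenever $\varepsilon=o(n)$. ∎

## 5 Age-based protocols that prevent persistence

Let $p_u$ be the transmission probability in slot $u$, and put
$$\alpha_u=(1-p_u)^{n-1},\qquad a(t)=\sum_{u\le t}\alpha_u .$$
Let $f(t)$ and $g(t)$ be the probabilities that Alice is pending after slot $t$ when she is obedient and persistent, respectively. No opponent can succeed before a persistent player does, so
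$$f(t)=1-\mathbb E[S_t]/n,\qquad g(t)=\prod_{u\le t}(1-\alpha_u)\le e^{-a(t)}.$$

The threshold has the following origin. With about $\Lambda$ transmitters per slot, obedient players need time roughly $e^\Lambda$. A persistent player fails throughout that time with probability roughly $e^{-n/\Lambda^2}$. Deterrence thus requires $\ln D$ to exceed $\Lambda+n/\Lambda^2$, and
$$\min_{\Lambda>0}\big(\Lambda+n/\Lambda^2\big)=(27n/4)^{1/3},\quad\text{attained at }\Lambda=(2n)^{1/3}.\tag{8}$$

### 5.1 Timeouts above the threshold

*Proof of Theorem 3(a).* Let $\Lambda=(2n)^{1/3}$, $p=1-e^{-\Lambda/n}$ and $t^*=\lceil(1+\gamma)ne^\Lambda/\Lambda^2\rceil$. The protocol transmits with probability $p$ up to slot $t^*$, and with probability 1 afterwards. Note that $t^*<D$.

If $p$ were used forever, the time $Y$ to deliver all packets would be a sum of independent geometric variables with parameters $r_k=kp\,e^{-\Lambda(k-1)/n}$, for $1\le k\le n$. The terms with $k\le n(1-\Lambda^{-1/2})$ contribute $O(n^2e^{\Lambda-\sqrt\Lambda})$ to $\sum_k1/r_k$. For the other terms, $kp=(1-o(1))\Lambda$. Summing a geometric series gives
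$$\sum_k\frac1{r_k}\le(1+o(1))\frac{ne^\Lambda}{\Lambda^2},\qquad\max_k\frac1{r_k}\le\frac{2e^\Lambda}\Lambda .$$
For $s=n^{-1/6}\Lambda e^{-\Lambda}$, we therefore have
$$\mathbb E[e^{sY}]\le\prod_k(1-s/r_k)^{-1}\le\exp\big((1+o(1))\,sne^\Lambda/\Lambda^2\big).$$
Markov's inequality gives $\Pr(Y>t^*)\le e^{-\Omega(\sqrt n)}$. Hence $V\le t^*+De^{-\Omega(\sqrt n)}$.

A persistent player pays at least $Dg(t^*)$ in expectation, and
$$g(t^*)=\exp\big(-(1+\gamma+o(1))n/\Lambda^2\big)=e^{-O(n^{1/3})}.$$
By (8) and the assumption on $D$, we have $Dg(t^*)\ge e^{(1+\gamma-o(1))\Lambda}$. Since $t^*=e^{(1+o(1))\Lambda}$, both terms in the bound on $V$ are $o(Dg(t^*))$. ∎

### 5.2 Timeouts below the threshold

Put $\delta=\gamma/4$ and $\psi_\Lambda(s)=1-\exp(-\Lambda\min\{s,\delta n\}/n)$. The next lemma bounds the progress of the protocol in terms of the opportunities it offers to a persistent player. It is proved in Appendix B.

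**Lemma 7.** *If $\delta n\ge1$, $\Lambda\ge1$ and $t'\le t$, then*
$$\mathbb E[\psi_\Lambda(S_t)]\le\mathbb E[\psi_\Lambda(S_{t'})]+\frac{\Lambda^2}n\,a(t)+(t-t')\,n\,e^{-(1-2\delta)\Lambda}.$$

*Proof of Theorem 3(b).* Let $\Lambda_0=10\ln D=O(n^{1/3})$. For large $n$, we have $\psi_{\Lambda_0}(s)\ge s/(2n)$ for all $0\le s\le n$. So Lemma 7 with $t'=0$ gives, for $t\le D$,
$$1-f(t)\le2\,\mathbb E[\psi_{\Lambda_0}(S_t)]\le O(n^{-1/3})\,a(t)+2D^{-3}.\tag{9}$$

Let $t_0$ be the first time at which $a(t_0)\ge\ln(2/\delta)$. Since $f(D-1)\le1/2$, inequality (9) shows that $t_0<D$. For $t<t_0$ we have $1-g(t)\ge1-e^{-a(t)}=\Omega(a(t))$, so (9) gives $f(t)-g(t)\ge-2D^{-3}$. For $t\ge t_0$ we have $g(t)\le\delta/2$. Moreover $a(t_0)=O(1)$, so
$$\mathbb E[\psi_{\Lambda_0}(S_{t_0})]=o(1),\qquad f(t_0)=1-o(1).$$

Let $t_1$ be the first time before $D$ at which $f(t_1)\le\delta$, or $t_1=D$ if there is none. Put $d=t_1-t_0$ and $X=\sum_{t_0\le t<t_1}f(t)$. Then $X\ge\delta d$. The function $f$ falls by at most $1/n$ per slot and is at most $1/2$ at time $t_1$, so also $X\ge(3/8-o(1))n$. Since $g\le f/2$ on $[t_0,t_1)$, persistence saves
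$$\sum_{t<D}\big(f(t)-g(t)\big)\ge X/2-(D-t_1)g(t_1)-1 .\tag{10}$$

It remains to show that $(D-t_1)g(t_1)=o(X)$, for which we may assume $t_1<D$. Take
$$\Lambda=\frac{\ln d+2\ln n}{1-2\delta}\le\Lambda_0 .$$
From $f(t_1)\le\delta$ we get $\Pr(S_{t_1}<\delta n)\le\delta/(1-\delta)\le4\delta/3$. Thus $\mathbb E[\psi_\Lambda(S_{t_1})]\ge1-4\delta/3-o(1)$. On the other hand, $\mathbb E[\psi_\Lambda(S_{t_0})]=o(1)$, because $\psi_\Lambda\le\psi_{\Lambda_0}$.

Apply Lemma 7 between $t_0$ and $t_1$. Its last term equals $1/n$, so $a(t_1)\ge(1-2\delta)n/\Lambda^2$ for large $n$. By (8),
$$\ln\frac{Dg(t_1)}{d}\le\ln D-(1-2\delta)\Big(\Lambda+\frac n{\Lambda^2}\Big)+2\ln n\le-\frac\gamma2\Big(\frac{27n}4\Big)^{1/3}+2\ln n .$$
Hence $Dg(t_1)=o(d)=o(X)$. The saving in (10) is therefore at least $(3/16-o(1))n>n/10$. ∎

## A Proof of Lemma 5

Give the initially hidden players independent uniform labels $\xi_1,\ldots,\xi_H\in(0,1]$. We can generate the record as follows. In slot $u$, uncover the players whose labels lie in $(w_{u-1},w_u]$, and give them independent schedules from $\mu$ conditioned on $U_u\setminus U_{u-1}$. This has the correct law, because $U_u$ is determined by the past and, given the past, the remaining labels are independent and uniform on $(w_{u-1},1]$. In this representation, $R_u=|\{i:\xi_i\le w_u\}|$.

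For $1\le j\le H$, let $Y_j$ count the labels that are at most $j/H$. It is binomial with mean $j$, so
$$\mathbb E[e^{\theta Y_j}]\le e^{j(e^\theta-1)}\le e^{j\theta(1+\theta)}.$$
Hence $\Pr(Y_j>(1+\theta)j+4\lambda/\theta)\le M^{-4}$. With probability at least $1-M^{-3}$, none of these $H\le M$ events occurs. In that case, taking $j=\lceil Hw_u\rceil$ gives
$$R_u\le(1+\theta)(Hw_u+1)+4\lambda/\theta\le(1+\theta)Hw_u+5\lambda/\theta$$
whenever $w_u>0$. If $w_u=0$, then $R_u=0$. ∎

## B Proof of Lemma 7

Consider slot $u$, and suppose that $s$ players have already succeeded. If $s\ge\delta n$, then $\psi_\Lambda$ does not change. Otherwise write $1-p_u=e^{-\ell/n}$ with $\ell\in[0,\infty]$, so that $np_u\le\ell$. The probability of a success is
$$(n-s)p_u(1-p_u)^{n-s-1}.$$

If $\ell\le\Lambda$, this is at most $\Lambda\alpha_ue^{\Lambda s/n}$. A success raises $\psi_\Lambda$ by at most $(\Lambda/n)e^{-\Lambda s/n}$, so the expected increase is at most $\Lambda^2\alpha_u/n$.

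If $\ell>\Lambda$, the success probability is at most $ne^{-(1-2\delta)\Lambda}$, and a success raises $\psi_\Lambda$ by at most 1.

Summing over $t'<u\le t$ proves the lemma. ∎

## C Proof of Corollary 1

**(a)** The discounted cost is $\sum_{t=0}^{T-1}(1-1/D)^t$. It equals the expectation of $\min\{T,\Theta\}$ over an independent timeout $\Theta$ with $\Pr(\Theta>t)=(1-1/D)^t$. Put $N=\mathbb E[S_{\Theta-1}]$. The expected cost of the protocol is then exactly $V=D(1-N/n)$.

Take $M=D^2$. If $\eta>1$, the bound $V=\Omega(n)$, which follows from $S_t\le t$, suffices. Otherwise, average (6) over $d=\Theta$, noting that the deviation does not depend on $d$. For $d>M$, inequality (6) holds trivially once $d+n$ is added to its right side, and
$$\mathbb E[(\Theta+n)\mathbf 1\{\Theta>M\}]\le(D^2+D+n)e^{-D}\le1 .$$
We obtain $N\le n/\lambda+3(n/10+\eta V+2)$, and conclude as in Section 4.3.

**(b)** Let $\lambda_0=(n^2/(20C_0V))^{1/5}$ and $M=\lfloor e^{\lambda_0}\rfloor$.

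Suppose first that $M<2n^2$, and take $m=n$. The latencies are distinct positive integers, so by symmetry $\mathbb E[T^2]\ge\frac1n\sum_{i=1}^ni^2\ge n\ge e^{\lambda_0/4}$.

Now suppose that $M\ge2n^2$. Then $V\le n^2\le M/2$, so (1) gives $N_M\ge n/2$. Also $\eta V\le n/20$, and hence $\eta\le1$, because $V\ge n/2$. Let Alice use the deviation of Section 4.1 with full infinite schedules. By (6),
$$\mathbb E[\min\{T',M\}]\le V+\frac n{20}-\frac n6+\frac n{3\lambda}+1\le V-\frac n{10}-1 .$$
The equilibrium condition gives $\mathbb E[T']\ge V-n/10$, so $\mathbb E[(T'-M)^+]\ge1$. Since $y^2\ge4M(y-M)^+$ for all $y\ge0$, it follows that $\mathbb E[(T')^2]\ge4M\ge e^{\lambda_0}$.

Finally, $T'$ is at most the latency of any fixed virtual player in the execution with $m=n+K\le n+n^{2/5}$ players. That player therefore has $\mathbb E[T^2]\ge e^{\lambda_0}$. ∎
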